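# Exact Minimization of OBDDs: Dynamic Programming is Optimal under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ordered binary decision diagrams (OBDDs) are decision trees that respect a variable order and share equal subtrees. The algorithm of Friedman and Supowit computes a minimum OBDD for a function of $n$ variables from its truth table in time $O(n^2 3^n)$. We prove that the base 3 cannot be lowered unless the Strong Exponential Time Hypothesis (SETH) fails. If the function is given by an OBDD of size $s$, time $2^n\,\mathrm{poly}(n,s)$ suffices. Under SETH the base 2 is optimal as well. Both lower bounds concern exact minimization.

## 1. Introduction

A decision tree evaluates a Boolean function by testing one variable after another. If all paths test the variables in the same order and equal subtrees are stored only once, we obtain an ordered binary decision diagram. Since the work of Bryant [2], OBDDs have been a standard data structure in verification and logic synthesis; see Wegener [19].

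Formally, an OBDD is a directed acyclic graph with a root and with sinks labeled 0 and 1. Every other node carries a variable and has a 0-successor and a 1-successor. On each path the variables appear at most once and according to a common order. The size is the number of nodes. For a fixed order the smallest OBDD is unique and easy to compute, but its size can vary exponentially with the order. Minimizing an OBDD therefore means finding a best order. We consider both usual forms of the input.

**TableMinOBDD**

*Instance:* The truth table of a function $f:\{0,1\}^n\to\{0,1\}$.

*Problem:* Compute the minimum size of an OBDD for $f$.

**MinOBDD**

*Instance:* An OBDD of size $s$ for a function $f:\{0,1\}^n\to\{0,1\}$.

*Problem:* Compute the minimum size of an OBDD for $f$.

Sieling showed that, unless P = NP, neither decision trees [15] nor OBDDs [16] can be minimized within a constant factor in polynomial time. For exact minimization he points in [15] to two related dynamic programs: that of Guijarro, Lavín and Raghavan [7] for decision trees and that of Friedman and Supowit [6] for OBDDs. The latter was published in 1990 and runs in time $O(n^23^n)$. Branch and bound makes it faster in practice [5], but to our knowledge no classical algorithm with a smaller base has been found.

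There are reasons to expect a smaller base. The dynamic program for decision trees has a state for each of the $3^n$ subcubes. The one for OBDDs has only $2^n$ states, namely the sets of variables, and spends the remaining time on counting subfunctions. Moreover, Tani [17] gave a quantum algorithm, using quantum random access memory, with running time $O(2.773^n)$. We show that 3 is nevertheless the right base for classical algorithms, assuming SETH.

**Theorem 1:** *If TableMinOBDD can be solved in time $O(\gamma^n)$ for some $\gamma<3$, then SETH is false.*

In terms of the input length $2^n$, the optimal exponent is thus $\log_2 3$ under SETH. We also determine the base for the second form of the input.

**Theorem 2:** *MinOBDD can be solved in time $2^n\,\mathrm{poly}(n,s)$. If it can be solved in time $\gamma^n\,\mathrm{poly}(n,s)$ for some $\gamma<2$, then SETH is false.*

The upper bound in Theorem 2 is a simple variant of [6]. The hard instances for this theorem have size $2^{O(n^{2/3})}$. Both lower bounds also apply to finding an optimal order. Our reductions are deterministic, so the bounds extend to randomized algorithms if SETH is assumed for such algorithms. We claim nothing about approximation.

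The closest earlier results are the NP-hardness proofs of Tani, Hamaguchi and Yajima [18] for OBDDs with several roots and of Bollig and Wegener [1] for MinOBDD, together with [16]. They do not determine the base of the running time. They also do not apply to TableMinOBDD, which is in P. For decision trees, Koch, Strassle and Tan [10] strengthened the result of [15], and Loff and Milovanov [12] studied the complexity of computing the depth from a truth table.

For Theorem 1 we let the subcubes of $\{0,1\}^n$ encode the assignments of a formula with almost $n\log_2 3$ variables. Two difficulties arise. First, a truth table only describes points, so the clauses have to be evaluated at single points of a subcube. Second, a satisfying assignment may save only one node out of about $2^n$, so all other effects of the order have to cancel exactly.

We use three ideas from earlier work. Converting between bases by grouping variables is standard in lower bounds under SETH; see Lokshtanov, Marx and Saurabh [13]. That a suitable subcube meets every coset of a linear code is the basis of coding for memories with defective cells, a subject begun by Kuznetsov and Tsybakov [11]. The function in Section 4 is a modification of the weighted sum function of Savický and Žák [14].

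The proof has the following steps. We first prove the $3^n$ bound for an ordering problem on subcubes (Section 3). Then we construct a function that forces prescribed variables to the top of every optimal order (Section 4). This function yields Theorem 1 (Section 5) and Theorem 2 (Section 6).

## 2. Preliminaries

Logarithms have base 2. A *prefix* of a variable order is the set of its first $i$ variables for some $i\ge0$, and a *suffix* is the complement of a prefix. For a set $S$ of variables, an *$S$-cube* is the set of all inputs that extend one assignment to $S$.

A set $\mathcal G$ of functions can be represented by a shared OBDD, which has one root for each function. Let $\mathrm{size}(\mathcal G,\pi)$ be its minimum size for the order $\pi$. We use the following well-known description [19]. The nodes of the minimum OBDD correspond to the distinct functions that arise from members of $\mathcal G$ by fixing a prefix. If $v$ follows the prefix $S$, the nodes labeled $v$ correspond to the functions that arise by fixing $S$ and depend essentially on $v$.

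**Lemma 3:** *If fixing some prefix $S$ of $\pi$ yields $W$ distinct subfunctions of $f$, then $\mathrm{size}(f,\pi)\ge 2W-1$.*

**Proof:** Let $W\ge2$, and let $A$ be the number of nodes labeled by variables in $S$. Their $2A$ outgoing edges reach $A-1$ of these nodes and $W$ other nodes. Hence $A\ge W-1$. □

SETH [8, 9] states that there is no $\varepsilon>0$ such that, for every $k$, the satisfiability of $k$-CNFs with $\nu$ variables can be decided in time $O(2^{(1-\varepsilon)\nu})$. In our reductions $k$ is fixed and the number of variables is sufficiently large. We need the sparsification lemma of Impagliazzo, Paturi and Zane [9].

**Theorem 4:** *For all $k$ and $\delta>0$ there is a constant $\Delta$ with the following property. From a $k$-CNF with $\nu$ variables one can compute, in time $2^{\delta\nu}\mathrm{poly}(\nu)$, at most $2^{\delta\nu}$ $k$-CNFs on the same variables in which each variable occurs in at most $\Delta$ clauses. The given formula is satisfiable iff one of these is.*

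The usual statement bounds the number of clauses by $O(\nu)$. The form above follows by trying all values of the few variables that occur too often. The next result is a special case of a theorem of Dias da Silva and Hamidoune [4].

**Theorem 5:** *Let $p$ be a prime, let $g^2+1\ge p$, and let $A\subseteq\mathbb Z_p$ have $2g$ elements. Then every residue is a sum of exactly $g$ distinct elements of $A$.*

Finally, we need to remove negative coefficients from polynomials. Let $Q$ be a multilinear polynomial of degree at most $d$ whose coefficients are integers of absolute value at most $\lambda$. We write $Q(S)$ for its value at the characteristic vector of $S$. Let $Q^+$ be obtained by adding $\lambda$ to the coefficient of every multilinear monomial of degree at most $d$. Then $Q^+$ has nonnegative coefficients, and

$$Q^+(S)-Q(S)=\lambda\sum_{i\le d}\binom{|S|}{i}\tag{1}$$

depends only on $|S|$.

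## 3. A Lower Bound for CubeOrdering

Our intermediate problem asks for an order in which many subcubes lie inside given sets.

**CubeOrdering**

*Instance:* A set $X$ of $n$ variables and a list of sets $U_1,\dots,U_r\subseteq\{0,1\}^X$, each given by a table, where $r\le 2^{\sqrt n}$. Repetitions are allowed.

*Problem:* Let $e(S)$ be the number of pairs $(j,C)$ such that $C$ is an $S$-cube contained in $U_j$. The value of an order is the sum of $e(S)$ over its $n+1$ prefixes $S$. Compute the maximum value.

For $r=1$ this amounts to minimizing a full trie for the complement of $U_1$, a problem of the kind studied by Comer and Sethi [3].

**Theorem 6:** *If CubeOrdering can be solved in time $\gamma^{n+o(n)}$ for some $\gamma$ with $2\le\gamma<3$, then SETH is false.*

**Proof:** The first lemma describes how a subcube of $\{0,1\}^b$ stores almost $b\log 3$ bits, each of which can be read at a single point.

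**Lemma 7:** *For every sufficiently large multiple $b$ of 6 there are a number $t=b\log 3-O(\log b)$, a family $\mathcal K$ of subsets of $\{1,\dots,b\}$ of size $2b/3$, sets $R_1,\dots,R_t\subseteq\{0,1\}^b$ and a coloring $h:\{0,1\}^b\to\{0,1\}$ with the following properties.*

- **(B1)** *For $K\in\mathcal K$ and each $j$, every $K$-cube $C$ contains exactly one point $p_j(C)$ of $R_j$.*
- **(B2)** *The words $(h(p_1(C)),\dots,h(p_t(C)))$ of these cubes form at least a third of $\{0,1\}^t$.*

Since $b$ will be a constant, these objects can be found by exhaustive search.

Let $\varphi$ be a $k$-CNF with $\nu$ variables, each occurring in at most $\Delta$ clauses. We greedily partition the variables into $k\Delta$ classes such that no clause contains two variables of one class. Then we cut each class into *groups* of $t$ variables, adding unused variables if necessary. There are $m\le\nu/t+k\Delta$ groups.

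For each group we introduce a *block* of $b$ new variables. A *frame* is a set $K$ of block variables whose part in each block belongs to $\mathcal K$. For a frame $K$, a $K$-cube $C=C_1\times\dots\times C_m\subseteq\{0,1\}^{bm}$ defines an assignment $\alpha(C)$ for $\varphi$, in which the $i$th group receives the word of $C_i$. We call assignments of this form *encoded*.

**Lemma 8:** *For fixed $k$, $\Delta$ and $b$ one can construct a number $\theta$ and an instance of CubeOrdering with $n=bm+O(1)$ variables and $\mathrm{poly}(n)$ sets, in time $2^n\mathrm{poly}(n)$, such that the maximum value exceeds $\theta$ iff some encoded assignment satisfies $\varphi$.*

We derive the theorem before proving the lemmas. By (B2), the probability that $2t$ random translates of the set of words fail to cover $\{0,1\}^t$ is at most $2^t(2/3)^{2t}<1$. Fix $2t$ translation vectors that give a cover. For each group we choose one of them and negate the corresponding variables of $\varphi$. This gives $(2t)^m$ formulas, and $\varphi$ is satisfiable iff one of them is satisfied by an encoded assignment.

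Given an arbitrary $k$-CNF, we apply Theorem 4, then these negations, then Lemma 8, and finally the assumed algorithm. The running time is $2^{\rho\nu+o(\nu)}$, where

$$\rho=\delta+\frac{\log(2t)}{t}+\frac bt\log\gamma .$$

As $b\to\infty$ and $\delta\to0$, this tends to $\log\gamma/\log3<1$. We can therefore fix $b$ and $\delta$, independently of $k$, such that $\rho<1$. This contradicts SETH. □

**Proof of Lemma 7:** For a $(b/3)\times b$ matrix $H$ over $\mathbb F_2$, let $\mathcal K$ consist of the sets $K$ of size $2b/3$ for which the columns outside $K$ form an invertible matrix $H_{\bar K}$. A random square matrix over $\mathbb F_2$ is invertible with probability more than $1/4$. So we can fix $H$ with $|\mathcal K|\ge\frac14\binom b{b/3}$.

Let $\mathcal C$ be the set of all $K$-cubes with $K\in\mathcal K$. The largest term of $\sum_i\binom bi2^{b-i}=3^b$ is the one for $i=b/3$. Hence

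$$\frac{3^b}{4(b+1)}\le|\mathcal C|=|\mathcal K|\,2^{2b/3}\le3^b .$$

Let $t=\lfloor\log(|\mathcal C|/(3b)^{12})\rfloor$. Then $t=b\log3-O(\log b)$ and $t\le2b$.

Choose $\sigma_1,\dots,\sigma_t\in\mathbb F_2^{b/3}$ independently and uniformly, and let $R_j=\{p\mid Hp=\sigma_j\}$. Property (B1) holds for every choice: if $C$ fixes the positions in $K$ to $a$, the remaining part of $p_j(C)$ is $H_{\bar K}^{-1}(\sigma_j+H_Ka)$. We want the $\sigma_j$ to be distinct and to have the following property.

($*$) For each $K$-cube $C\in\mathcal C$ and any $b/2$ of the points $p_j(C)$, there are at most six positions outside $K$ at which all these points agree.

Whether the points agree at a position does not depend on $a$. For fixed $K$ the vectors $H_{\bar K}^{-1}\sigma_j$ are independent and uniform. A union bound over $K$, the $b/2$ indices and seven positions shows that ($*$) fails with probability at most

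$$2^b\cdot2^t\cdot b^7\cdot2^{7(1-b/2)}=o(1).$$

Two of the $\sigma_j$ coincide with probability at most $t^22^{-b/3}=o(1)$. We fix distinct $\sigma_j$ that satisfy ($*$). The sets $R_j$ are then disjoint.

Now choose $h$ at random. For $C,C'\in\mathcal C$ let $\kappa$ be the number of indices $j$ with $p_j(C)=p_j(C')$. The two cubes have the same word with probability $2^{\kappa-t}$. We fix $C$ and sum this probability over $C'$.

1. The cubes with $\kappa=0$ contribute at most $|\mathcal C|2^{-t}$.
2. Each point lies in $|\mathcal K|$ cubes of $\mathcal C$. So the cubes with $0<\kappa<b/2$ contribute at most $t|\mathcal K|2^{b/2-t}\le|\mathcal C|2^{-t}$.
3. Let $\kappa\ge b/2$, and let $K$ and $K'$ be the sets of fixed positions of $C$ and $C'$. The common points agree on $K'$, so ($*$) gives $|K\setminus K'|=|K'\setminus K|\le6$. Since the cubes intersect, their descriptions in $\{0,1,*\}^b$ differ in at most 12 positions. These cubes contribute at most $(3b)^{12}\le|\mathcal C|2^{-t}$.

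Thus for some $h$ at most $3|\mathcal C|^22^{-t}$ ordered pairs of cubes have equal words. By the Cauchy–Schwarz inequality there are at least $2^t/3$ distinct words. □

**Proof of Lemma 8:** We greedily partition the clauses into $L=kt\Delta$ formulas $\varphi_1,\dots,\varphi_L$ such that no two clauses of one formula meet the same group. Each $\varphi_l$ contains at most one variable of the $i$th group. Let $j(l,i)$ be its index in the group, or 1 if there is none, and let

$$R^l=R_{j(l,1)}\times\dots\times R_{j(l,m)} .$$

For a frame $K$, every $K$-cube $C$ contains exactly one point of $R^l$. The colors of the $m$ components of this point determine the values that $\alpha(C)$ gives to the variables of $\varphi_l$. Hence we can partition $R^l$ into $R^l_0$ and $R^l_1$, independently of $K$, such that

$$C\cap R^l_\beta\neq\emptyset\iff\varphi_l(\alpha(C))=\beta .\tag{2}$$

The variables of the instance are the $bm$ block variables $x$ and control variables $c_0,\dots,c_L$. For each $u\in\{0,1\}^L$ there is a *main set* $U_u$, defined as follows.

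- An input with $c_0=1$ belongs to $U_u$ iff $u=(1,\dots,1)$.
- An input with $c_0=0$ belongs to $U_u$ unless, for some $l$, the vector $(c_1,\dots,c_L)$ is the $l$th unit vector and $x\in R^l_{1-u_l}$.

The set $U_{(1,\dots,1)}$ detects satisfying assignments. The other main sets cancel the effect of assignments that satisfy only some of the $\varphi_l$. Let $e_0(S)$ be the contribution of the main sets to $e(S)$.

An order is *canonical* if it starts with the variables of a frame, continues with $c_0,\dots,c_L$, and ends with the remaining block variables. A set is *admissible* if it is a prefix of a canonical order. We determine $e_0(S)$ for admissible $S$.

*Case 1: $|S|\le2bm/3$.*
Then $S$ is contained in a frame $K$, and all control variables are free. An $S$-cube can lie in $U_u$ only for $u=(1,\dots,1)$. It does so iff its $x$-part misses all sets $R^l_0$. By (2), this means that all $K$-cubes in its $x$-part encode satisfying assignments. So $e_0(S)=0$ if no encoded assignment satisfies $\varphi$. Otherwise $e_0(K)>0$ for some frame $K$.

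*Case 2: $|S|>2bm/3$.*
Then $S$ consists of $c_0,\dots,c_i$ and $d$ block variables that include a frame $K$. If $i<L$, these block variables are exactly $K$. The numbers $i$ and $d$ are determined by $|S|$.

The cubes with $c_0=1$ contribute $2^{|S|-1}$. For $c_0=0$ we fix the values of $c_1,\dots,c_i$ and count the contributing pairs of a vector $u$ and an assignment to the $d$ block variables.

- If at least two of the fixed values are 1, or if all are 0 and $i=L$, then all $2^{L+d}$ pairs contribute.
- Suppose that only $c_l$ is 1. A pair contributes iff the $x$-part misses $R^l_{1-u_l}$. Since $K\subseteq S$, an $x$-part contains at most one point of $R^l$, and exactly $2^{2bm/3}$ of the $x$-parts contain one. Each of these fails for half of the vectors $u$. The count is $2^{L+d}-2^{L-1+2bm/3}$.
- Suppose that all values are 0 and $i<L$. The $x$-part is a $K$-cube $C$. By (2) the pair contributes iff $u_l=\varphi_l(\alpha(C))$ for all $l>i$. The count is $2^{i+d}$.

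So in Case 2 we have $e_0(S)=E(|S|)$ for an explicit function $E\ge0$. We put $E(j)=0$ for $j\le2bm/3$.

It remains to exclude the sets that are not admissible. A set $S$ is admissible iff it satisfies the following $L+m$ conditions.

- For each $l<L$: if $c_{l+1}\in S$, then $c_l\in S$.
- For each block, with $S'$ the part of $S$ in that block: there is a $K'\in\mathcal K$ such that $S'\subseteq K'$ if $c_L\notin S$, and $S'\supseteq K'$ if $c_0\in S$.

Each condition involves at most $b+2$ variables. So the number $\mathrm{pen}(S)$ of violated conditions is a multilinear polynomial of degree at most $b+2$ with integer coefficients of absolute value $O(n)$. Let $Q=-2^L\,\mathrm{pen}$.

For each monomial of $Q^+$, with variable set $A$ and coefficient $\mu$, we add to the list $\mu2^{|A|}$ copies of the set of inputs that vanish on $A$. This set contains $2^{|S|-|A|}$ $S$-cubes if $A\subseteq S$, and none otherwise. The list now has $\mathrm{poly}(n)$ members. By (1), every set $S$ satisfies

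$$e(S)=e_0(S)-2^{L+|S|}\,\mathrm{pen}(S)+G(|S|)$$

for an explicit function $G$. Since $e_0(S)\le2^{L+|S|}$, we have $e(S)\le G(|S|)$ whenever $S$ is not admissible.

Let $\theta=\sum_{j=0}^n(E(j)+G(j))$. If no encoded assignment satisfies $\varphi$, then $e(S)\le E(|S|)+G(|S|)$ for all $S$, so no order has a value above $\theta$. Otherwise take a canonical order that starts with a frame $K$ with $e_0(K)>0$. All its prefixes satisfy $e(S)\ge E(|S|)+G(|S|)$, and the inequality is strict for $K$. □

## 4. Forcing Variables to the Top

Both remaining reductions need a way to make a given set of variables a prefix of every optimal order. Let there be $N$ variables $v_1,\dots,v_N$. The first $M$ of them, where $M\ge8$ is even, are the *upper* variables $w=(w_1,\dots,w_M)$. The others are the *lower* variables $z$. Choose a prime $p$ with $8N\le p\le16N$ and let

$$g=\lceil\sqrt p\,\rceil,\qquad \ell=4g+2,\qquad q=\lceil p/4\rceil .$$

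We assume that there are at least $\ell$ lower variables, and we partition them into $\ell$ nonempty classes. Let $\mathrm{par}(z)\in\{0,1\}^\ell$ be the vector of the parities of the classes. Let $\mathrm{half}(w)\in\{0,1\}^{M/2+1}$ consist of the parity of $w$, followed by the first half of $w$ if the parity is 0 and by the second half otherwise.

The *pointer* of an input is $\sum_i i\,v_i\bmod p$. We define $P(w,z)$ as the letter at this position in the word

$$1^q\;0^q\;\mathrm{half}(w)\;\mathrm{par}(z)\;0\cdots0$$

of length $p$, whose positions are numbered from 0. Once all upper variables have been read, an OBDD for $P$ may forget half of them. While one of them is unread, it does not know which half is needed.

A *state* is a triple $(\eta,\sigma,\zeta)\in\{0,1\}^{M/2+1}\times\mathbb Z_p\times\{0,1\}^\ell$. Let $P_{\eta,\sigma,\zeta}(z)$ be the letter at position $\sigma+\sum_{i>M}i\,v_i\bmod p$ in the word

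$$1^q\;0^q\;\eta\;(\mathrm{par}(z)\oplus\zeta)\;0\cdots0 .$$

Let $\mathcal P$ be the set of these functions. Each $P(w,\cdot)$ belongs to $\mathcal P$, with $\eta=\mathrm{half}(w)$. We use two facts.

- **(F1)** Given $2g$ variables and values for all the others, we can move the pointer to any position by setting exactly $g$ of the $2g$ variables to 1. This is Theorem 5.
- **(F2)** Any two distinct positions can be shifted by a common residue so that one lies in the part $1^q$ and the other in the part $0^q$. Indeed, up to sign their difference lies between 1 and $(p-1)/2\le2q-1$.

**Lemma 9:** *Keep at least $\ell$ lower variables free and set the others to 0. Then distinct states give distinct functions, and each of these functions has at least $2N$ satisfying inputs.*

**Proof:** States with different $\sigma$ are distinguished by (F1) and (F2). For distinct states with the same $\sigma$, there is a position at which the two words differ for all inputs, and (F1) moves the pointer there. Finally, (F1) gives a satisfying input for each of the first $q\ge2N$ positions. □

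**Lemma 10:** *Let $F(w,z)$ agree with $P(w,z)$ whenever at least two of $w_1,\dots,w_7$ are 1. If some lower variable precedes some upper variable in $\pi$, then $\mathrm{size}(F,\pi)\ge\frac32\,2^M-1$.*

**Proof:** Let $T$ be the shortest suffix of $\pi$ that has at least $\ell$ variables and contains an upper variable. Let $S$ be its complement, and let $j\ge1$ be the number of upper variables in $T$.

We claim that $S$ meets at least $j$ classes. If $|T|=\ell$, then $T$ contains only $\ell-j$ lower variables, so at least $j$ classes lie in $S$. If $|T|>\ell$, then $T$ starts with the last upper variable. So $j=1$, and $S$ contains a lower variable by the assumption on $\pi$.

The *signature* of an assignment to $S$ consists of the values of its upper variables and its contribution to $\mathrm{par}(z)$. There are at least $2^{M-j}2^j=2^M$ signatures. We choose one assignment for each.

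If $T$ contains at least three of $w_1,\dots,w_7$, we set two of them to 1 and remove them from $T$. Otherwise $S$ contains at least five of these variables, and we discard the assignments that give fewer than two of them the value 1. The discarded fraction is at most $6/32$. In both cases at least $\frac34\,2^M$ assignments remain, and $F$ agrees with $P$ on all their completions.

The set $T$ still contains an upper variable $w^*$ and at least $4g-1$ further variables. Among the latter choose $2g$ that are all upper or all lower. We consider the completions that set exactly $g$ of these to 1, give $w^*$ any value, and set the rest of $T$ to 0. For a given assignment to $S$, the parity of $w$ then depends only on $w^*$. By (F1) we can prescribe both this parity and the pointer.

Consider two of the remaining assignments. If they contribute different amounts to the pointer, (F2) gives a completion that distinguishes them. Otherwise their pointers agree for every completion, and there are two possibilities.

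- They contribute differently to the parity of $w$ or to $\mathrm{par}(z)$. Then we move the pointer to the corresponding letter.
- They do not, and therefore differ in some upper variable $w_i$. Then we choose the parity for which $\mathrm{half}(w)$ contains $w_i$ and move the pointer to that letter.

Hence fixing $S$ yields at least $\frac34\,2^M$ distinct subfunctions of $F$, and Lemma 3 applies. □

## 5. The Lower Bound for TableMinOBDD

**Proof of Theorem 1:** We may assume $\gamma\ge2$. We reduce an instance $U_1,\dots,U_r$ of CubeOrdering with $n$ variables $X$ to an instance of TableMinOBDD with $n+o(n)$ variables, in time $2^{n+o(n)}$. The claim then follows from Theorem 6.

First we merge the list into one set. Add a set $A$ of $\lceil n^{2/3}\rceil$ or $\lceil n^{2/3}\rceil+1$ address variables such that $M=|A|+n$ is even. Choose distinct addresses $a_1,\dots,a_r\in\{0,1\}^A$ that have even weight and start with seven zeros. Let

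$$U=\bigcup_j\,\{a_j\}\times U_j\subseteq\{0,1\}^M .$$

For an order $\pi$ of $A\cup X$, let $\mathrm{val}(\pi)$ be its value for the single set $U$.

A cube with a free address variable contains an address of odd weight, so it is not contained in $U$. Hence only prefixes of the form $A\cup S$ contribute to $\mathrm{val}(\pi)$, and such a prefix contributes $e(S)$. These sets $S$ are distinct prefixes of the induced order on $X$, and all its prefixes occur if $A$ comes first. Therefore $\max_\pi\mathrm{val}(\pi)$ is the optimum of the given instance.

We use $A\cup X$ as the upper variables, with the address variables numbered first, and add $\lceil20\sqrt M\rceil$ lower variables. Since $\ell\le16\sqrt N+6$, there are at least $\ell$ of them.

Let $V$ be the set of points outside $U$ that have Hamming distance 1 from $U$. For $w\in V$ let $I_w$ be the function of the lower variables whose truth table is $w\,1\,0\cdots0$. These functions are distinct and nonzero. They have at most $M+1$ satisfying inputs, so by Lemma 9 none of them belongs to $\mathcal P$. Define

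$$F(w,\cdot)=\begin{cases}0&\text{if }w\in U,\\ I_w&\text{if }w\in V,\\ P(w,\cdot)&\text{otherwise.}\end{cases}$$

**Lemma 11:** *If an order starts with the upper variables in the order $\pi$, the minimum OBDD for $F$ has exactly $2^M-1+|U|-\mathrm{val}(\pi)$ nodes labeled by upper variables.*

**Proof:** Let $S$ be a prefix with $|S|<M$. Each $S$-cube $C\subseteq\{0,1\}^M$ gives a subfunction of $F$, which is 0 if $C\subseteq U$.

Let $C\not\subseteq U$. Take $w\in C\setminus U$ and let $w'$ be its neighbor in the direction of the next variable. If one of the two points lies in $U\cup V$, then $F(w,\cdot)\ne F(w',\cdot)$ by construction. Otherwise the same follows from Lemma 9, because the points have different parities. So the subfunction depends on the next variable.

Now suppose that distinct $S$-cubes $C,C'\not\subseteq U$ give the same subfunction. Each $I_w$ occurs at only one point, so neither cube meets $V$. A cube that meets both $U$ and its complement also meets $V$, so neither cube meets $U$. By Lemma 9, $\mathrm{half}(w)=\mathrm{half}(w')$ for all $w\in C$ and $w'\in C'$ that agree outside $S$. Both parities occur in $C$, so the two cubes agree on all of $S$, a contradiction.

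Thus the number of nodes labeled by the variable after $S$ equals the number of $S$-cubes not contained in $U$. We sum over the prefixes with $|S|<M$. The full prefix, which is missing from this sum, contributes $|U|$ to $\mathrm{val}(\pi)$. □

Let $\mathcal G=\{F(w,\cdot)\mid w\in\{0,1\}^M\}$. If the upper variables come first and the lower variables follow in the order $\pi'$, the remaining nodes number $\mathrm{size}(\mathcal G,\pi')$. We have $|\mathcal P|=2^{M/2+O(\sqrt n)}$ and $|V|\le M2^{n+\sqrt n}$. Hence

$$\mathrm{size}(\mathcal G,\pi')\le(|\mathcal P|+|V|+1)\,2^{N-M+1}=o(2^M).$$

So these orders give size at most $(1+o(1))2^M$.

The points of $U\cup V$ have at most one 1 among $w_1,\dots,w_7$. By Lemma 10 all other orders give size at least $\frac32\,2^M-1$. The minimum OBDD size of $F$ is therefore

$$2^M-1+|U|-\max_\pi\mathrm{val}(\pi)+\min_{\pi'}\mathrm{size}(\mathcal G,\pi').$$

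We compute the truth table of $F$ in time $2^{n+o(n)}$. In the same time we compute the last term by trying all $(N-M)!=2^{o(n)}$ orders $\pi'$. The minimum OBDD size of $F$ then yields $\max_\pi\mathrm{val}(\pi)$. □

## 6. The Optimal Base for MinOBDD

**Proof of Theorem 2:** We start with the algorithm. Fixing a prefix of an optimal order yields at most $s$ distinct subfunctions. Beginning with the empty set, we add one variable at a time, and we discard every set that yields more than $s$ subfunctions. For each remaining set we store the list of its subfunctions. Each of them has an OBDD of size at most $s$ in the given order, so restriction and comparison take polynomial time. The lists determine the number of nodes on each level. An optimal order is then a shortest path in a graph on at most $2^n$ sets.

For the lower bound we may assume $\gamma>1$. Let $\varphi$ be a $k$-CNF. Let $X$ consist of its variables and two new variables $c$ and $c'$, and let $n=|X|$. For $T\subseteq X$ let $\mathrm{viol}(T)$ be the number of clauses that are false if exactly the variables in $T$ are true. Define

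$$Q(T)=[c\in T]\cdot[c'\notin T]\cdot(1-\mathrm{viol}(T)).$$

This is a multilinear polynomial of degree at most $k+2$ with polynomially bounded integer coefficients. For an order $\pi$ of $X$ let $\mathrm{score}(\pi)$ be the sum of $Q(T)$ over its nonempty suffixes $T$.

If $\varphi$ is unsatisfiable, no score is positive. If $\varphi$ has a satisfying assignment, take the false variables, then $c'$, then $c$, and then the true variables. This order has score 1. So it suffices to compute the maximum score.

Write $Q^+$ as a sum of $r=\mathrm{poly}(n)$ monomials, allowing repetitions, and let $D_1,\dots,D_r\subseteq X$ be their variable sets. We use Section 4 with $M=6\lceil n^{2/3}\rceil$ new upper variables. The lower variables are $X$ and a set $Y$ of $2M/3$ new variables. Then $N=n+O(n^{2/3})$, and $\ell=O(\sqrt n)$ is at most $|Y|$.

We call the elements of $\{0,1\}^Y$ *tags* and write $m_\tau$ for the minterm of the tag $\tau$. Let $\Theta$ contain half of the tags. Choose distinct tags $\tau_1,\tau_1',\dots,\tau_r,\tau_r'$ outside $\Theta$. We define $\mathcal G=\mathcal P\cup\mathcal A\cup\mathcal B$, where

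- $\mathcal A=\{x\wedge m_\tau\mid x\in X,\ \tau\in\Theta\}$;
- $\mathcal B=\{B_1,\dots,B_r\}$, and $B_j$ has exactly two satisfying inputs: the zero vector on $X$ with the tag $\tau_j$, and the characteristic vector of $D_j$ with the tag $\tau_j'$.

**Lemma 12:** *In every optimal order for $\mathcal G$ the set $X$ precedes $Y$. The minimum size of a shared OBDD for $\mathcal G$ is $\Gamma-\max_\pi\mathrm{score}(\pi)$ for a number $\Gamma$ that can be computed in time $2^{o(n)}$. This minimum size is at most $2^{2M/3+o(M)}$.*

**Proof:** First consider an order in which $X$ precedes $Y$. Let $T$ be a nonempty suffix of the order on $X$, with first variable $x$. We count the nodes labeled $x$.

The subfunctions of $\mathcal P$ are again described by states, and all states occur. They are distinct by Lemma 9. They depend on $x$, because the two values of $x$ lead to states with different $\sigma$. This gives $|\mathcal P|$ nodes.

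The family $\mathcal A$ gives $|\Theta|$ nodes. The function $B_j$ has one nonzero subfunction if $D_j\subseteq T$, and two otherwise. These depend on $x$, since each satisfying input has its own tag.

No node is counted twice. The subfunctions of $\mathcal P$ can be satisfied with at least $2N$ different tags and the others with at most two. Moreover, $\mathcal A$ and the individual $B_j$ use disjoint sets of tags. The number of nodes labeled $x$ is therefore

$$|\mathcal P|+|\Theta|+2r-Q^+(T).$$

By (1), the total number of nodes labeled by $X$ is an explicit number minus the score. The other nodes represent an explicit set of functions of $Y$, and their number depends only on the order of $Y$. Its minimum can be found by trying all $|Y|!=2^{o(n)}$ orders.

For all these orders, $\mathcal P\cup\mathcal B$ needs at most $N(|\mathcal P|+2r)+2=2^{M/2+o(M)}$ nodes. The family $\mathcal A$ needs $n|\Theta|+\beta$ nodes, where $\beta\le|Y||\Theta|+2$ is the size of the shared OBDD for $\{m_\tau\mid\tau\in\Theta\}$. This proves the size bound.

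Now let $\pi$ be an order in which some variable of $Y$ precedes some variable of $X$. Let $\pi'$ arise by moving $X$ to the front, keeping the orders within $X$ and within $Y$. We compare the sizes for $\mathcal A$.

Under $\pi$, each $x\in X$ has $|\Theta|$ roots that depend on $x$. If the first variable of $Y$ precedes $x$, fixing that variable yields at least $|\Theta|/2$ further functions that depend on $x$. This happens for at least one $x$. If it does not happen for all $x$, the $\beta$ nodes for the minterms are present as well. If it happens for all $x$, we obtain $n|\Theta|/2\ge\beta+|\Theta|/2$ further nodes, since $|Y|=o(n)$. In both cases

$$\mathrm{size}(\mathcal G,\pi)\ge\mathrm{size}(\mathcal A,\pi)\ge\mathrm{size}(\mathcal A,\pi')+|\Theta|/2>\mathrm{size}(\mathcal G,\pi').$$

The last inequality holds because $|\Theta|/2=2^{2M/3-2}$ exceeds the size for $\mathcal P\cup\mathcal B$ under $\pi'$. So $\pi$ is not optimal. □

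We finally combine $\mathcal G$ into one function. Since $|\mathcal G|\le2^{M-7}$, we can assign to each member of $\mathcal G$ its own point $w\in\{0,1\}^M$ starting with seven zeros. At these points let $F(w,\cdot)$ be the assigned function. Elsewhere let $F(w,\cdot)=P(w,\cdot)$. Then $\{F(w,\cdot)\mid w\in\{0,1\}^M\}=\mathcal G$.

A complete tree on the upper variables, placed above the shared OBDD described in the proof of Lemma 12, is an OBDD for $F$. Its size is $s=2^{O(n^{2/3})}$, and it can be constructed in time $2^{o(n)}$.

By Lemma 12, some order with the upper variables first gives size at most $(1+o(1))2^M$. By Lemma 10, every optimal order therefore starts with the upper variables. For such orders the number of nodes labeled by upper variables depends only on the order of these variables. We compute its minimum $\Gamma'$ by trying all $M!=2^{o(n)}$ orders. The minimum OBDD size of $F$ equals

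$$\Gamma'+\Gamma-\max_\pi\mathrm{score}(\pi).$$

An algorithm for MinOBDD with running time $\gamma^N\mathrm{poly}(N,s)$ thus decides the satisfiability of $\varphi$ in time $\gamma^{n+o(n)}$ for every $k$. For $\gamma<2$ this contradicts SETH. □
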